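# A Short Proof of Consistency for the Rényi Divergence Estimator of the Central Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iaci and Sriram estimate the Central Subspace for regression by maximizing a kernel estimate of a Rényi divergence of order $\alpha\in(0,1)$. Their main theorem states that a trimmed version of this estimator is strongly consistent. We give a short proof under their conditions: independent and identically distributed data, uniformly continuous projected densities, kernels of bounded variation, their bandwidth condition, an identifiable maximizer, and a trimming level that dominates the density estimation error while discarding a vanishing fraction of the data. The criterion is a decreasing function of an average of nonnegative terms, so two one-sided bounds suffice. One is the strong law at the population maximizer, and the other is Fatou's lemma at the estimator. The required uniform convergence of the density estimates is proved from a classical inequality for half-spaces. For Gaussian kernels with a common bandwidth, the argument also shows that trimming can be omitted.

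*Key Words and Phrases:* Fatou's lemma; Kernel density estimation; Strong consistency; Sufficient dimension reduction; Trimming.

## 1 Introduction

Sufficient dimension reduction seeks a few linear combinations $\mathbf A^\top\mathbf X$ of a predictor vector that retain all of its information about a response $Y$. One way to find them is to maximize an estimated measure of dependence between $Y$ and $\mathbf A^\top\mathbf X$. Yin and Cook [15] used the Kullback–Leibler divergence for this purpose, Yin and Sriram [16] applied it to canonical variates, and Wang et al. [14] worked with the Hellinger integral. Iaci and Sriram [7] introduced an index based on the Rényi divergence, whose order can be tuned for robustness.

The main asymptotic result of [7], its Theorem 1, is the almost sure convergence of the maximizer of a trimmed sample index. The proof given there, the only one known to us, extracts a convergent subsequence of maximizers and evaluates the limit of the sample index along it. To do so, it expands the logarithms of three density estimates, bounds the resulting multipliers from both sides, and splits the index into retained and discarded parts. Uniform convergence of the density estimates is drawn from Kiefer [8] and Rüschendorf [10].

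Our goal is to prove the theorem without evaluating that limit. The tools are classical. Pairing a semicontinuity bound with the strong law at a single parameter goes back to Wald [13]. Fatou's lemma for weakly converging laws appears in Billingsley [3], and is developed further in Feinberg et al. [5], [6]. For the density estimates we adapt the integration by parts of Nadaraya [9] and Rüschendorf [10], in the form of a Koksma–Hlawka inequality; see Aistleitner and Dick [1]. The contribution here is the reduction of the theorem to these tools. No result of [7] is used in the proofs.

Section 1.1 explains the simplification. Section 2 gives the definitions, conditions and results, and Appendix A contains the proofs.

### 1.1 Motivation

For $\alpha<1$, maximizing the sample index is the same as minimizing an average $H_n$ of nonnegative terms, with population counterpart $H$. Let $\mathbf A$ minimize $H$, and let $\mathbf B$ be a limit point of the sample minimizers $\widehat{\mathbf A}^b$. The proof consists of the chain

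$$
H(\mathbf B)\le\liminf H_n(\widehat{\mathbf A}^b)\le\limsup H_n(\mathbf A)\le H(\mathbf A), \tag{1}
$$

taken along the relevant subsequence. The first inequality is Fatou's lemma, the second is the definition of the estimator, and the third is the strong law at one nonrandom matrix.

Besides removing the expansions described above, this avoids three delicate steps in [7]:

- The law of large numbers is not applied at the limit point, which depends on the data.
- The discarded terms, which may be unbounded, need not be shown to have a negligible sum.
- The trimming level is not compared with the speed at which the subsequence converges.

## 2 Methodology

### 2.1 Introduction

Let $\mathbf w_i=(y_i,\mathbf x_i)$, $i\ge1$, be independent copies of $\mathbf W=(Y,\mathbf X)\in\mathbb R\times\mathbb R^p$. Write $P$ for the law of $\mathbf W$ and $P_n$ for the empirical law. Fix $\alpha\in(0,1)$ and $k\le p$. Throughout, $\mathbf B$ denotes a $p\times k$ matrix with $\mathbf B^\top\mathbf B=\mathbf I$, called orthonormal. The parameter set $\Theta$ is the set of all such matrices, or any nonempty closed subset of it, and is therefore compact.

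Denote the densities of $Y$, $\mathbf B^\top\mathbf X$ and $(Y,\mathbf B^\top\mathbf X)$ by $f(y)$, $f_{\mathbf B}(\mathbf u)$ and $f_{\mathbf B}(y,\mathbf u)$. For $\mathbf w=(y,\mathbf x)$, put

$$
\mathbf f(\mathbf B,\mathbf w)=\big(f(y),\ f_{\mathbf B}(\mathbf B^\top\mathbf x),\ f_{\mathbf B}(y,\mathbf B^\top\mathbf x)\big),
\qquad
\psi(t_1,t_2,t_3)=(t_1t_2/t_3)^{1-\alpha},
$$

with $\psi=0$ when $t_3=0$. For each fixed $\mathbf B$, the coordinates of $\mathbf f(\mathbf B,\mathbf W)$ are positive almost surely (a.s.), because a random vector a.s. avoids the zeros of its own density. The index of [7] is

$$
\mathcal R_\alpha(\mathbf B)=\frac{\ln H(\mathbf B)}{\alpha-1},
\qquad
H(\mathbf B)=\mathrm E\,\psi\{\mathbf f(\mathbf B,\mathbf W)\}.
$$

Since $H(\mathbf B)=\iint f_{\mathbf B}(y,\mathbf u)^\alpha\{f(y)f_{\mathbf B}(\mathbf u)\}^{1-\alpha}\,d\mathbf u\,dy$, Hölder's inequality gives $0<H\le1$.

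### 2.2 Sample estimation

Each of the three densities belongs to a vector $\mathbf U$ of dimension $m\in\{1,k,k+1\}$, and is estimated by

$$
\frac1{na_n^m}\sum_{i=1}^nK\Big(\frac{\mathbf u-\mathbf U_i}{a_n}\Big).
$$

The kernel and bandwidth may differ among the three. Let $\mathbf f_n(\mathbf B,\mathbf w)$ be the resulting estimate of $\mathbf f(\mathbf B,\mathbf w)$, and let

$$
\epsilon_n=\sup_{\mathbf B,\mathbf w}\|\mathbf f_n(\mathbf B,\mathbf w)-\mathbf f(\mathbf B,\mathbf w)\|_\infty .
$$

The conditions, taken from Appendix A.3 of [7], are as follows.

**(C1)** The bandwidths satisfy $0<a_n\to0$ and $\sum_n\exp(-\gamma na_n^{2m})<\infty$ for every $\gamma>0$.

**(C2)** Each kernel $K$ is a probability density of bounded variation, and $K(\mathbf u)\to0$ as $\|\mathbf u\|\to\infty$.

**(C3)** The three densities are jointly continuous in $(\mathbf B,y,\mathbf u)$. They are uniformly continuous in $(y,\mathbf u)$, uniformly over $\mathbf B$.

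Variation is meant in the sense of Vitali. For a rectangular cell with lower corner $\mathbf t$, let $\Delta_{\mathbf t}$ be the alternating sum of the values of $K$ at its vertices, with a plus sign at $\mathbf t$. The variation $V$ is the supremum of $\sum_{\mathbf t}|\Delta_{\mathbf t}|$ over finite rectangular grids. The limit in (C2) completes a truncated phrase in [7]. Condition (C3) follows from the uniform continuity in $(y,\mathbf B,\mathbf x)$ assumed there, on setting $\mathbf x=\mathbf B\mathbf u$.

For a level $b=b_n>0$, let $\chi_b$ be the set of $i\le n$ for which all coordinates of $\mathbf f(\mathbf B,\mathbf w_i)$ exceed $b$ for every orthonormal $\mathbf B$. Let $n_{b^c}=n-|\chi_b|$. With $J$ denoting an indicator, the trimmed index is

$$
\widehat{\mathcal R}^b_\alpha(\mathbf B)=\frac{\ln H_n(\mathbf B)}{\alpha-1},
\qquad
H_n(\mathbf B)=\frac1n\sum_{i=1}^nJ(i\in\chi_b)\,\psi\{\mathbf f_n(\mathbf B,\mathbf w_i)\}.
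$$

### 2.3 Consistency

**Theorem 1 (Consistency).** *Let $\alpha\in(0,1)$, assume* (C1)–(C3)*, and suppose that*

$$
\epsilon_n/b_n\to0\quad\text{and}\quad n_{b^c}/n\to0\quad\text{a.s.} \tag{2}
$$

*Let $\mathbf A$ maximize $\mathcal R_\alpha$ over $\Theta$, and let $\widehat{\mathbf A}^b$ maximize $\widehat{\mathcal R}^b_\alpha$ over $\Theta$, exactly or to within $o(1)$. Then, with probability one, every limit point of $\widehat{\mathbf A}^b$ maximizes $\mathcal R_\alpha$ over $\Theta$. In particular:*

*(i) If $\mathbf A$ is the only maximizer, then $\widehat{\mathbf A}^b\to\mathbf A$ a.s.*

*(ii) If all maximizers have the same column space, then $\widehat{\mathbf A}^b\widehat{\mathbf A}^{b\top}\to\mathbf A\mathbf A^\top$ a.s., and $\widehat{\mathbf A}^b\mathbf Q_n\to\mathbf A$ a.s. for suitable orthogonal $k\times k$ matrices $\mathbf Q_n$.*

The proof is in Appendix A.1.

The statement in [7] leaves the choice of $b$ to its proof. There, $b\to0$ and $\epsilon/b\to0$, where $\epsilon$ bounds the density estimation errors. Thus (2) is not an added hypothesis, and $b\to0$ is not needed here. Appendix A.3 shows that a nonrandom $b_n\to0$ satisfying the first part of (2) always exists.

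The proof in [7] also treats $\mathbf A$ as unique, as a convention for uniqueness of its column space. Part (i) gives the conclusion under a normalization $\Theta$ that makes $\mathbf A$ unique, and part (ii) gives it without one. When the common column space is the Central Subspace, part (ii) says that this subspace is estimated consistently.

Although the theorem in [7] concerns the trimmed index, the index computed there is untrimmed and uses Gaussian kernels. The next result covers that index when the bandwidth is nonrandom and satisfies (C1).

**Theorem 2 (No trimming).** *Let $\alpha\in(0,1)$ and assume* (C3)*. Suppose that all three kernels are standard normal densities, with a common bandwidth satisfying* (C1)*. Then Theorem 1 holds, without* (2)*, when $\chi_b$ is replaced by any subset of $\{1,\dots,n\}$ that a.s. omits $o(n)$ indices. In particular, it holds when no index is omitted.*

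The proof is in Appendix A.2.

## A Appendix

### A.1 Proof of consistency

Apart from the standard limit theorems of probability, we use two textbook facts. The symbol $\Rightarrow$ denotes convergence in law.

**(F1)** If $\xi_n\ge0$ and $\xi_n\Rightarrow\xi$, then $\mathrm E\xi\le\liminf\mathrm E\xi_n$. If the $\xi_n$ are also uniformly integrable, then $\mathrm E\xi_n\to\mathrm E\xi$. See [3, Theorems 3.4 and 3.5].

**(F2)** Let $D_n=\sup_C|P_n(C)-P(C)|$, where $C$ ranges over intersections of at most $k+1$ closed half-spaces of $\mathbb R^{p+1}$. There is a constant $c=c(p,k)$ such that $\Pr(D_n>t)\le ce^{-nt^2}$ for all $n$ and all $t>0$.

Fact (F2) is the exponential inequality for a Vapnik–Chervonenkis class of sets; see Alexander [2], or van der Vaart and Wellner [12, Theorems 2.6.4 and 2.14.9]. It takes the place of Kiefer's inequality, which concerns orthants in fixed coordinates and so treats one projection at a time.

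**Lemma 1.** *Under* (C1)–(C3)*, $\epsilon_n\to0$ a.s.*

*Proof.* First, for probability measures $\mu$ and $\nu$ on $\mathbb R^m$,

$$
\Big|\int K\,d(\mu-\nu)\Big|\le V\sup_{\mathbf t}\big|(\mu-\nu)\{\mathbf s:\mathbf s\le\mathbf t\}\big|. \tag{3}
$$

If both have finite support, take a grid, unbounded above in each coordinate, whose nodes include the atoms. Since $K$ vanishes at infinity, telescoping gives $K(\mathbf s)=\sum_{\mathbf t\ge\mathbf s}\Delta_{\mathbf t}$ at each node $\mathbf s$. Integrating against $\mu-\nu$ gives (3), and the same identity shows that $K\le V$. For general $\mu$ and $\nu$, apply this case to empirical laws of samples from them, and pass to the limit by the strong law and the Glivenko–Cantelli theorem.

Now let $g$ be one of the three densities and $g_n$ its estimate. Then $g$ is the density of $L\mathbf W$ for a linear map $L$ into $\mathbb R^m$. Apply (3) to the laws of $(\mathbf u-L\mathbf w)/a_n$ under $P_n$ and under $P$. Each set $\{\mathbf w:(\mathbf u-L\mathbf w)/a_n\le\mathbf t\}$ is an intersection of $m$ closed half-spaces. Also, $\mathrm Eg_n(\mathbf u)=\int K(\mathbf s)g(\mathbf u-a_n\mathbf s)\,d\mathbf s$. Hence, for all $\mathbf B$ and $\mathbf u$,

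$$
|g_n(\mathbf u)-g(\mathbf u)|\le\frac{VD_n}{a_n^m}+\int K(\mathbf s)\,\omega(a_n\|\mathbf s\|)\,d\mathbf s, \tag{4}
$$

where $\omega$ is the modulus of continuity of $g$, maximized over $\mathbf B$.

By (F2) and (C1), $\sum_n\Pr(D_n>\gamma a_n^m)<\infty$ for every $\gamma>0$. The first term in (4) therefore tends to zero a.s. by the Borel–Cantelli lemma. By (C3), $\omega(\delta)\to0$ as $\delta\to0$. Moreover, $\omega$ is bounded: if $\omega(\delta)\le1$, integrating $g$ over a ball of radius $\delta$ and volume $v$ shows that $g\le1+1/v$. The second term tends to zero by dominated convergence. ∎

**Proof of Theorem 1.** Fix a sample path on which (2) holds, $\epsilon_n\to0$, $P_n\Rightarrow P$, and $n^{-1}\sum_{i\le n}\psi\{\mathbf f(\mathbf A,\mathbf w_i)\}\to H(\mathbf A)$. By Lemma 1, the Glivenko–Cantelli theorem and the strong law, almost every path qualifies.

*Step 1: the upper bound at $\mathbf A$.* Put $r_n=\epsilon_n/b_n$. For $i\in\chi_b$, each coordinate of $\mathbf f_n(\mathbf A,\mathbf w_i)$ lies between $1-r_n$ and $1+r_n$ times that of $\mathbf f(\mathbf A,\mathbf w_i)$. Since $\psi\ge0$, once $r_n<1$ we have

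$$
H_n(\mathbf A)\le\Big\{\frac{(1+r_n)^2}{1-r_n}\Big\}^{1-\alpha}\,\frac1n\sum_{i=1}^n\psi\{\mathbf f(\mathbf A,\mathbf w_i)\}\longrightarrow H(\mathbf A).
$$

*Step 2: the lower bound along any convergent sequence.* Let $\mathbf B_n\to\mathbf B$ in $\Theta$, possibly along a subsequence. With the data held fixed, draw $I_n$ uniformly from $\{1,\dots,n\}$, and set

$$
\xi_n=J(I_n\in\chi_b)\,\psi\{\mathbf f_n(\mathbf B_n,\mathbf w_{I_n})\},
\qquad\text{so that}\qquad
\mathrm E\xi_n=H_n(\mathbf B_n).
$$

The law of $\mathbf w_{I_n}$ is $P_n$, so $(\mathbf B_n,\mathbf w_{I_n})\Rightarrow(\mathbf B,\mathbf W)$. Since $\mathbf f$ is continuous and $\epsilon_n\to0$, it follows that $\mathbf f_n(\mathbf B_n,\mathbf w_{I_n})\Rightarrow\mathbf f(\mathbf B,\mathbf W)$. This limit lies a.s. in $(0,\infty)^3$, where $\psi$ is continuous. The indicator equals one with probability $1-n_{b^c}/n\to1$. The continuous mapping and Slutsky theorems now give

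$$
\xi_n\Rightarrow\psi\{\mathbf f(\mathbf B,\mathbf W)\}, \tag{5}
$$

and (F1) yields $H(\mathbf B)\le\liminf H_n(\mathbf B_n)$.

*Conclusion.* Since $\alpha<1$, the definition of the estimator gives $H_n(\widehat{\mathbf A}^b)\le\{1+o(1)\}H_n(\mathbf A)$. Steps 1 and 2 therefore prove (1) for every limit point $\mathbf B$ of $\widehat{\mathbf A}^b$. Thus $\mathbf B$ minimizes $H$, that is, it maximizes $\mathcal R_\alpha$.

Part (i) follows because $\Theta$ is compact. In part (ii), the continuous functions $\|\mathbf B\mathbf B^\top-\mathbf A\mathbf A^\top\|$ and $\min_{\mathbf Q}\|\mathbf B\mathbf Q-\mathbf A\|$, with $\mathbf Q$ orthogonal, vanish at every limit point. By compactness, both tend to zero along $\widehat{\mathbf A}^b$. ∎

### A.2 Proof of Theorem 2

Gaussian kernels satisfy (C2), and Step 2 uses only that $o(n)$ indices are omitted. So only Step 1 needs replacing. Take $\mathbf B_n=\mathbf A$ in Step 2. We show that $\mathrm E\xi_n^{1/(1-\alpha)}$ is bounded, using a covering argument of the kind introduced for kernel regression by Devroye and Wagner [4] and Spiegelman and Sacks [11].

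Let $\phi$ be the standard normal density on $\mathbb R^{k+1}$. Put $\mathbf z_i=(y_i,\mathbf A^\top\mathbf x_i)/a_n$ and $\mathbf v_{jl}=(y_j,\mathbf A^\top\mathbf x_l)/a_n$. Because $\phi$ is the product of the two marginal kernels,

$$
\mathrm E\xi_n^{1/(1-\alpha)}\le\frac1{n^2}\sum_{j,l=1}^n\ \sum_{i=1}^n\frac{\phi(\mathbf z_i-\mathbf v_{jl})}{\sum_{r=1}^n\phi(\mathbf z_i-\mathbf z_r)}.
$$

Fix $j$ and $l$, and let $C$ range over the half-open unit cubes with integer vertices. If $\mathbf v_{jl}+C$ contains $N\ge1$ of the points $\mathbf z_i$, each of their denominators is at least $N\phi(1,\dots,1)$. Together these points contribute at most $\sup_C\phi/\phi(1,\dots,1)$. The sum over $i$ is therefore bounded by the finite constant $\sum_C\sup_C\phi/\phi(1,\dots,1)$.

Since $1/(1-\alpha)>1$, the $\xi_n$ are uniformly integrable. By (5) and (F1), $H_n(\mathbf A)\to H(\mathbf A)$, which replaces Step 1. ∎

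### A.3 Trimming conditions

The right side of (4), maximized over the three estimates, is a random variable that bounds $\epsilon_n$ and tends to zero a.s. Choose $n_1<n_2<\cdots$ so that, with probability at least $1-2^{-j}$, it is below $j^{-2}$ for all $n\ge n_j$. Set $b_n=1/j$ for $n_j\le n<n_{j+1}$. Then $b_n\to0$, and $\epsilon_n/b_n\to0$ a.s. by the Borel–Cantelli lemma.

Next, let $M(\mathbf w)$ be the smallest coordinate of $\mathbf f(\mathbf B,\mathbf w)$, minimized over orthonormal $\mathbf B$. By (C3) and compactness, the minimum is attained and $M$ is continuous. The Glivenko–Cantelli theorem gives

$$
n_{b^c}/n=P_n(M\le b_n)=P(M\le b_n)+o(1)\quad\text{a.s.}
$$

For nonrandom $b_n$, it therefore makes no difference whether $n_{b^c}/n\to0$ is assumed in probability, as in the proof in [7], or almost surely. The condition holds automatically if the three densities are everywhere positive and $b_n\to0$.
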